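# Sharp Limits of the Mean-Field Analysis of Landing Probabilities in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chien, Li and Milenkovic computed the mean-field distance between the community centroids of the landing probabilities of tensor random walks on the hypergraph stochastic block model. They showed that it predicts the true distance for boundedly many steps when $nq^2/\log n\to\infty$. We prove that the prediction is correct for the first $K$ steps if and only if $K=o(nq)$ and $n^dq\,\theta^{2K}\to\infty$, for an explicit $\theta<1$. This follows from an asymptotic formula for the true distance, which contains a drift and a Gaussian term that the mean field misses. We also identify the Gaussian term for clique-expansion walks, settle the conjecture of the same authors on large hyperedges, and determine the fluctuations of individual tensor landing probabilities.

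## 1 Introduction

Seed-set expansion recovers a community from a few of its members, usually by running a random walk from them. The landing probabilities (LPs) of the walk serve as vertex features, and their linear combinations are the generalized PageRanks (GPRs). For graph block models, Kloumann, Ugander and Kleinberg [1] showed that the community averages (centroids) of the LPs concentrate around mean-field values. Further approximation results for graphs appear in [2, 3], and [3] allows the walk length to grow.

Chien, Li and Milenkovic [4] carried this program over to random walks on hypergraphs (RWoHs). Their model has $n$ vertices, two blocks, and hyperedges of size $d$, which appear with probability $p$ inside a block and $q$ otherwise. Their main result [4, Theorem 3.4] expresses the mean-field centroid distance $\bar w_k$ of the tensor RWoH through two linear recurrences. It is linked to the true distance $w_k$ only for bounded $k$ and $nq\gg\sqrt{n\log n}$ [4, Lemma 3.6]. The behavior for large $d$ is conjectured there, and the variance of the LPs is left open.

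We know of no later sharpening of these results. The spectral analysis of high-order walks on random hypergraphs in [5] covers overlaps of at most $d/2$ vertices, whereas the tensor walk has overlap $d-1$ and its operator is not normal. Work on sparse hypergraph block models [6, 7] recovers communities at much lower densities, but with different operators.

We obtain the following results.

- We give an asymptotic formula for the true centroid distance of the tensor RWoH, assuming only $nq\to\infty$ (Theorem 3.4). It yields a necessary and sufficient condition, in both density and walk length, for the mean-field formula to hold (Corollary 3.5).
- We solve the mean-field recurrences for every $d$. The formula conjectured in [4] is exact for $1\le k\le d-1$, and as $d\to\infty$ it holds precisely for $k=o((p/q)^d)$. For fixed $d$ the distance always decays geometrically (Theorem 3.2).
- We describe the true centroid distance of the clique-expansion RWoH for all walk lengths (Theorem 3.3).
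- We prove that individual tensor LPs of long walks are asymptotically Gaussian, and that comparing two consecutive LPs recovers the seed community exactly (Theorem 5.1).

Several of our tools are classical. Bounding an operator through the links of a hypergraph is in the spirit of Garland's method [8]. Removing vertices of high degree is due to Feige and Ofek [9], and we use the version in [10]. Second-order expansions of outlying eigenvalues go back to Füredi and Komlós [11]. Gaussian limits for Perron vectors of random graphs are proved in [12].

Section 2 defines the walks and Section 3 states the results on centroids. Section 4 proves the main theorem. Section 5 treats individual LPs. The remaining proofs are in the Supplement.

## 2 Preliminaries

### 2.1 Random walks on hypergraphs

As in [4], a hypergraph $G$ on a set $V$ of $n$ vertices has multisets of size $d\ge3$ as hyperedges. Its symmetric adjacency tensor is $A$. Put $r=d-1$.

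The **clique-expansion RWoH** is defined by $y^{(k+1)}=y^{(k)}A^{(ce)}$, where $A^{(ce)}_{uv}=\sum_{v_1,\dots,v_{d-2}}A_{v_1\dots v_{d-2}uv}$. Its LPs are $x_v^{(k)}=y_v^{(k)}/\sum_uy_u^{(k)}$.

The **tensor RWoH** moves on *states* $\omega\in V^r$ according to
$$y^{(k+1)}_{v_2\dots v_d}=\sum_{v_1}A_{v_1\dots v_d}\,y^{(k)}_{v_1\dots v_r}.$$
Its LP $x_v^{(k)}$ is the fraction of the mass of $y^{(k)}$ carried by states ending in $v$. For both walks we set $x^{(k)}=0$ if $y^{(k)}=0$.

### 2.2 Seed-set expansion based on LPs

Let $V=V_0\cup V_1$ be a partition into two communities. We take $y^{(0)}$ to be the indicator of a single seed $s$, independent of $G$. The seed is uniform on $V_0$ for clique expansion and uniform on $V_0^r$ for the tensor walk.

The centroids $a^{(k)}$ and $b^{(k)}$ are the averages of $x_v^{(k)}$ over $V_0$ and $V_1$. The *centroid distance* is $w_k=a^{(k)}-b^{(k)}$. A GPR scores $v$ by $\sum_k\gamma_kx_v^{(k)}$, and the geometric discriminant of [1, 4] uses $\gamma_k=w_k$.

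## 3 Statistical characterization of LPs

**Definition 3.1** ($d$-hSBM). Let $n$ be even and $|V_0|=|V_1|=n/2$. In the $d$-hSBM$(n,p,q)$, the variables $A_e$, indexed by $d$-multisets $e$, are independent Bernoulli variables with means $p_e=qJ(e)$. Here $J(e)=\rho:=p/q$ if $e$ lies inside one block, and $J(e)=1$ otherwise.

Unless stated otherwise, $d$ and $\rho>1$ are fixed, and constants may depend on them. We write
$$R=\rho-1,\qquad D=nq/2,\qquad \eta=(n^dq)^{-1/2}.$$
An $o_P(1)$ term is *uniform* over a range of $k$ if its supremum over that range tends to $0$ in probability.

### 3.1 Mean-field LPs

Replacing $A$ and $y^{(0)}$ by their expectations turns $w_k$ into $\bar w_k$. For clique expansion, $\bar w_k=\frac2n\alpha^k$ with $\alpha=R/(R+2^r)$ [4, Theorem 3.2]. For the tensor walk with $d$ large and $\rho\neq2$, Conjecture 3.1 of [4] proposes the approximation
$$\hat w_k=\frac2n\,\frac{C_3\rho^k}{C_12^k+C_2\rho^k},\qquad C_1=\frac{-1}{\rho-2},\quad C_2=\frac R{\rho-2},\quad C_3=\frac R\rho .$$

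Define
$$Q_-(z)=1-R(z+\dots+z^r),\qquad Q_+(z)=2(1-\rho z)-Q_-(z).$$
Let $1/\mu$ and $1/\lambda$ be the smallest positive zeros of $Q_-$ and $Q_+$, respectively, and put $\theta=\mu/\lambda$.

**Theorem 3.2.** *Consider the tensor RWoH.*

*(a) We have $\bar w_k=\frac2n\beta_k/\zeta_k>0$, where $\sum_k\beta_kz^k=1/Q_-(z)$ and $\sum_k\zeta_kz^k=1/Q_+(z)$. Moreover $R<\mu<\rho<\lambda\le\rho+1$, and as $k\to\infty$,*
$$\bar w_k=\frac2n\,(c_0+o(1))\,\theta^k,\qquad c_0=\frac{\mu\,Q_+'(1/\lambda)}{\lambda\,Q_-'(1/\mu)}>0 .$$

*(b) Let $\rho\ne2$. Then $\bar w_k=\hat w_k$ for $1\le k\le d-1$. As $d\to\infty$, uniformly in $k\ge1$,*
$$\bar w_k=\hat w_k\exp\big(-(c_\rho+o(1))\,k\rho^{-d}+o(1)\big),$$
*where $c_\rho=R$ for $\rho<2$ and $c_\rho=2R^2/(\rho-2)$ for $\rho>2$.*

Thus the plateau observed in [4] for $p>2q$ lasts for a number of steps of order $\rho^d$. It becomes a phase transition only if $d\to\infty$ first.

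### 3.2 Concentration results

For clique expansion, [4, Lemma 3.3] requires bounded $k$ and $n^{d-1}q^2/\log n\to\infty$. The next result covers every $k$ at a lower density.

**Theorem 3.3.** *Consider the clique-expansion RWoH with $n^{d-1}q/\log n\to\infty$. There are numbers $\sigma_n'=\Theta(\eta)$ and variables $Z'_n\Rightarrow N(0,1)$, determined by $G$, such that uniformly over all $k\ge0$,*
$$w_k=(1+o_P(1))\,\bar w_k+\tfrac2n\,\sigma_n'\,(Z_n'+o_P(1)).$$

The tensor walk needs a second correction. Put $h_i=1+\mu+\dots+\mu^{i-1}$ and
$$\kappa=\frac1\mu\cdot\frac{\rho h_r^2+\sum_{i,j\ge1,\ i+j\le d}2^{(r-i-j)_+}h_ih_j}{\rho h_r^2-\sum_{i=1}^r\mu^{r-i}h_i}-\frac1\lambda .\tag{1}$$

**Theorem 3.4** (Main theorem). *Consider the tensor RWoH with $nq\to\infty$. The constant $\kappa$ is positive. There are numbers $\sigma_n=\Theta(\eta)$ and variables $Z_n\Rightarrow N(0,1)$, determined by $G$, such that for every fixed $B$, uniformly over $0\le k\le Bnq$,*
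$$w_k=(1+o_P(1))\,e^{2\kappa k/(nq)}\,\bar w_k+\tfrac2n\,\sigma_n\,(Z_n+o_P(1)).\tag{2}$$
*If $nq\ge c\log n$ for some constant $c>0$, then (2) holds uniformly over all $k\ge0$.*

The variable $\sigma_nZ_n$ is the explicit linear statistic (11) below.

**Corollary 3.5.** *Let $q=q_n$ and integers $K=K_n\ge1$ be arbitrary. For the tensor RWoH,*
$$\max_{k\le K}\left|\frac{w_k}{\bar w_k}-1\right|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad \frac K{nq}\to0\ \text{ and }\ n^dq\,\theta^{2K}\to\infty .$$

*Remark 3.1.* The drift arises because a tensor walk can always reuse the hyperedge it has just crossed. The Gaussian term is the imbalance of the Perron vector between the blocks. For $nq\ge c\log n$ it takes over after about $\log(n^dq)/(2\log(1/\theta))$ steps, and from then on the sign of $w_k$ is asymptotically a fair coin. Since $\theta>R/(R+2)>\alpha$, this happens later than for clique expansion.

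*Remark 3.2.* Theorem 3.4 makes no claim for $k\gg nq$ when $nq=o(\log n)$. Corollary 3.5 does not need that range.

## 4 Proofs

Let $\chi=+1$ on $V_0$ and $\chi=-1$ on $V_1$. For a state $\omega$, let $\chi(\omega)$ be the label of its last vertex. A *label function* is a function of the $r$ labels of a state.

Put $\langle f,g\rangle=n^{-r}\sum_\omega f(\omega)g(\omega)$. We write $\|\cdot\|_m$ for the $L^m$ norm under the uniform probability measure, and for the induced operator norm. A star denotes transposition. Define
$$(Tf)(v_1,\dots,v_r)=\frac1D\sum_vA_{v_1\dots v_rv}\,f(v_2,\dots,v_r,v),\qquad \bar T=\mathbb ET,\qquad\Delta=T-\bar T .$$
Then $\frac n2w_k=(T^k\chi)(s)/(T^k1)(s)$, and $\bar w_k$ is given by the same formula with $\bar T$.

### 4.1 The mean-field spectrum

*Proof of Theorem 3.2(a).* Put $\zeta_k=(\bar T^k1)(s)$ and $\beta_k=(\bar T^k\chi)(s)$. Both are sums over the $k$ labels appended to the seed, with a factor $\rho$ for each constant window of length $d$.

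Split the label sequence into runs. Prolonging the seed's run has generating function $1/(1-\rho z)$. Each later run flips $\chi$ and has generating function $F(z)=\sum_{\ell\ge1}\rho^{(\ell-r)_+}z^\ell$. Summing the geometric series gives $(1-\rho z)(1\mp F)=Q_\pm$, which proves the two series identities. Clearly $\zeta_k>0$, and the form of $Q_-$ shows that $\beta_k>0$.

Let $U=1-Q_-$. Since $U(1/\rho)=1-\rho^{-r}<1<U(1/R)$, we have $R<\mu<\rho$. The coefficients of $z,\dots,z^r$ in $U$ are positive, so $1/\mu$ is the only zero of $Q_-$ in $|z|\le1/\mu$, and it is simple.

On $|z|=1/\mu$ we have $|1+U|\le2<|2\rho z|$. By Rouché's theorem, $Q_+=1+U-2\rho z$ has exactly one zero in the same closed disc. It lies in $(0,1/\rho)$ because $Q_+(1/\rho)=-\rho^{-r}$. Hence $\lambda>\rho$.

Fix $\nu\in(0,\mu)$ larger than the moduli of the reciprocals of all other zeros of $Q_\pm$. Then
$$\zeta_k=c_+\lambda^k+O(\nu^k),\qquad\beta_k=c_-\mu^k+O(\nu^k),\tag{3}$$
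where $c_+=-\lambda/Q_+'(1/\lambda)>0$ and $c_-=-\mu/Q_-'(1/\mu)>0$. Finally, $\zeta_k\le(\rho+1)^k$ gives $\lambda\le\rho+1$. ∎

We also need the full spectrum of $\bar T$, which we get from a form of the state reduction of [4]. Let $\ell(\omega)\in\{1,\dots,r\}$ be the length of the final run of equal labels. Let $H_+$ and $H_-$ consist of the functions $h(\ell)$ and $\chi h(\ell)$, respectively. On $H_\pm$ the operator $\bar T$ acts by
$$h(\ell)\mapsto h(\ell+1)\pm h(1)\quad(\ell<r),\qquad h(r)\mapsto\rho h(r)\pm h(1).\tag{4}$$
By the series identities, $Q_\pm$ divides $\det(I-z\bar T|_{H_\pm})$. Comparing degrees and constant terms shows that they are equal.

The entries of $\bar T^r$ depend only on labels, and its range lies in $H_+\oplus H_-$. So $\lambda$ and $\mu$ are algebraically simple eigenvalues of $\bar T$, and all others have modulus below $\nu$.

It also follows that $\bar T$ is annihilated by a polynomial independent of $n$. Thus its resolvent $\bar\Gamma(z)=(z-\bar T)^{-1}$ is a polynomial in $\bar T$ with coefficients independent of $n$. The row and column sums of $\bar T$ are at most $\rho+1$. Hence $\bar\Gamma$ and $\bar\Gamma^*$ are $O(1)$ in every $L^m$ on any fixed contour avoiding the spectrum.

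Write $t_+=\lambda$ and $t_-=\mu$. Let $\bar P_\pm$ be the corresponding spectral projections, and let $S_\pm=(t_\pm-\bar T)^{-1}(I-\bar P_\pm)$ be the reduced resolvents. These are contour integrals of $\bar\Gamma$, so they are also bounded. By (4), the right eigenvectors are $\phi_+=h_+(\ell)$ and $\phi_-=\chi h_-(\ell)$, with $h_\pm(1)=1$. Here $h_-(i)=h_i$, and $h_+>0$ by the Perron–Frobenius theorem. Reversing states transposes $\bar T$, so the left eigenvectors $\psi_\pm$ are $\phi_\pm$ composed with reversal.

### 4.2 Truncation and spectral decomposition

Assume $D\to\infty$. By passing to subsequences, we may suppose that either $D\ge(\log n)^{0.95}$ for all $n$ (the *dense case*) or $D<(\log n)^{0.95}$ for all $n$ (the *sparse case*).

Let $L=D^{1.1}$. Call a state *heavy* if $\deg\omega:=\sum_vA_{\omega v}>L$. This degree counts the nonzero entries in both row $\omega$ and column $\omega$ of $T$. Let $\tilde T$ be $T$ with the rows and columns of heavy states set to zero, and put $E=\tilde T-\bar T$.

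Let $\mathcal G$ be the event $\|E\|_2\le D^{-2/5}$. In the dense case, $\mathcal G$ also requires that no state be heavy.

**Lemma 4.1.** *For large $n$, $\mathbb P(\mathcal G^c)\le n^{-3d}$. On $\mathcal G$, both $\|E\|_4$ and $\|E^*\|_4$ are $O(D^{-3/20})$. With probability $1-o(1)$, no heavy state is reachable from $s$ within $Bnq$ steps.*

*Proof.* We use the following result [10, Theorem 2.1]. Let $X$ be the adjacency matrix of a graph with independent edges of probabilities $p_{ij}$, let $\delta=\max np_{ij}$, and let $b\ge1$. With probability at least $1-n^{-b}$, every matrix $X'$ obtained by reducing the weights of edges incident to a set of at most $10n/\delta$ vertices satisfies
$$\|X'-\mathbb EX\|\le Cb^{3/2}(\sqrt\delta+\sqrt{\delta'}),$$
where $\delta'$ is the maximum degree of $X'$.

After separate permutations of its rows and columns, $DT$ is block diagonal. Its blocks are the link graphs $(A_{vuv'})_{v,v'}$ for $u\in V^{d-2}$. The truncation deletes exactly the vertices of degree above $L$ in each link. Loops change the norms by $O(1)$.

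A sum $Y$ of independent Bernoulli variables satisfies $\mathbb P(Y\ge t)\le e^{-t}$ for $t\ge e^2\mathbb EY$. If $m=\lceil1/p\rceil$ vertices of a link have degree above $L$, then at least $mL/2$ edges meet them. Such a set therefore exists with probability at most $(enp)^me^{-mL/2}\le e^{-n/4}$. Applying the quoted result to every link with $b=4d$ gives $\|E\|_2=O(\sqrt L/D)=O(D^{-0.45})$. In the dense case, a heavy state exists with probability at most $n^re^{-L}$, which is smaller than any power of $n$. This proves the first claim.

The row and column sums of $|E|$ are $O(D^{0.1})$. The Riesz–Thorin inequality $\|E\|_4^2\le\|E\|_2\|E\|_\infty$, applied to $E$ and $E^*$, gives the second claim.

For the last claim, stop each path at its first heavy state $\omega$. At most $2L^{Bnq}\deg\omega$ states reach $\omega$ in this way. Since
$$\mathbb E[\deg\omega;\ \deg\omega>L]=O(Le^{-L}),\tag{5}$$
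the probability in question is $O(L^{Bnq+1}e^{-L})=o(1)$. ∎

Work on $\mathcal G$, and let $\Gamma(z)=(z-\tilde T)^{-1}$. On fixed contours avoiding the spectrum of $\bar T$, the Neumann series gives
$$\|\Gamma-\bar\Gamma\|_2=O(D^{-2/5}),\qquad\|\Gamma-\bar\Gamma\|_4+\|\Gamma^*-\bar\Gamma^*\|_4=o(1).\tag{6}$$
So $\tilde T$ has simple real eigenvalues $\lambda_n=\lambda+o(1)$ and $\mu_n=\mu+o(1)$. Their projections satisfy $\|P_\pm-\bar P_\pm\|_2=O(D^{-2/5})$, and
$$\tilde T^k=\lambda_n^kP_++\mu_n^kP_-+\frac1{2\pi i}\oint_{|z|=\nu}z^k\,\Gamma(z)\,dz .\tag{7}$$
Put $\theta_n=\mu_n/\lambda_n$ and $\xi=\langle1,P_+\chi\rangle/\langle1,P_+1\rangle$. Since $P_+$ has rank one, $P_+(\chi-\xi1)=0$. Since $\bar P_+\chi=0$, we have $\xi=o(1)$.

**Lemma 4.2.** *Uniformly over all $k\ge0$, we have $(\tilde T^k1)(s)=(1+o_P(1))(\lambda_n/\lambda)^k\zeta_k$ and*
$$\frac{(\tilde T^k\chi)(s)}{(\tilde T^k1)(s)}=\xi+(1+o_P(1))\Big(\frac{\theta_n}\theta\Big)^k\frac{\beta_k}{\zeta_k}.$$

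*Proof.* Every function $f$ determined by $G$ satisfies
$$\mathbb E\big[|f(s)|^2\mid G\big]\le2^r\|f\|_2^2.\tag{8}$$
Hence, for $f\in\{1,\chi\}$, both $((P_\pm-\bar P_\pm)f)(s)$ and $\oint|((\Gamma-\bar\Gamma)f)(s)|\,|dz|$ are $o_P(1)$. Neither depends on $k$. Comparing (7) with the same decomposition of $\bar T^k$ gives, uniformly in $k$,
$$(\tilde T^k1)(s)=(c_++o_P(1))\lambda_n^k+(\zeta_k-c_+\lambda^k),$$
$$(\tilde T^k(\chi-\xi1))(s)=(c_-+o_P(1))\mu_n^k+(\beta_k-c_-\mu^k).$$
Now $\beta_k=\Theta(\mu^k)$ and $\sup_k|(\nu/\mu_n)^k-(\nu/\mu)^k|=o(1)$. By (3), the second line equals $(1+o_P(1))(\mu_n/\mu)^k\beta_k$. The first line is handled in the same way, and we divide. ∎

It remains to find $\theta_n$ and $\xi$.

### 4.3 The drift

**Lemma 4.3.** *We have $\kappa>0$ and $\log(\theta_n/\theta)=\kappa/D+o_P(1/D)+O(1/n)$.*

*Proof.* Fix a sign and drop it from the notation. Rescale $\psi$ so that $\langle\psi,\phi\rangle=1$. Let $(t_n,\phi_n)$ be the perturbed eigenpair, with $\langle\psi,\phi_n\rangle=1$. The eigenvalue equation gives
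$$t_n-t=\langle\psi,E\phi_n\rangle,\qquad\phi_n-\phi=S\big(E-(t_n-t)\big)\phi_n .\tag{9}$$
Since $S\phi=0$, it follows that
$$t_n-t=\langle\psi,E\phi\rangle+\langle E^*\psi,SE\phi\rangle+O(\|E\|_2^3).$$
The last term is $O(D^{-6/5})$.

*Step 1: removing the truncation.* Let $W=T-\tilde T\ge0$. By (5), $\mathbb E\|W1\|_1=O(Le^{-L})$. Since $W1\le\deg/D$, we also have $\mathbb E\|W1\|_3^3=O(1)$. By Cauchy–Schwarz, $\mathbb E\|W1\|_2^2=o(D^{-4})$, and the same holds for $W^*$. As $\phi$ and $\psi$ are bounded, replacing $E$ by $\Delta$ in the two main terms costs $o_P(1/D)$.

*Step 2: negligible terms.* The variable $\langle\psi,\Delta\phi\rangle$ is a linear form in the $A_e-p_e$ with coefficients $O(1/(n^rD))=O(\eta^2)$. Its variance is $O(\eta^2)=o(D^{-2})$.

Next, $tS=I+(S-\bar P/t)\bar T$. Each entry of $\bar T\Delta\phi$ is a linear form in at most $n^2$ of the variables $A_e-p_e$, with coefficients $O(1/(nD))$. Hence $\mathbb E\|\bar T\Delta\phi\|_2^2=O(1/(nD))$. Similarly, $\mathbb E\|\Delta^*\psi\|_2^2=O(1/D)$. Therefore
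$$t_n-t=t^{-1}\langle\Delta^*\psi,\Delta\phi\rangle+o_P(1/D).$$

*Step 3: concentration.* The product $(\Delta^*\psi)(\omega)(\Delta\phi)(\omega)$ has second moment $O(D^{-2})$, since each factor has fourth moment $O(D^{-2})$. It depends only on hyperedges containing $\omega$, so it is independent of all but $O(n)$ of the other products. Their average thus has variance $O(n^{1-r}D^{-2})=o(D^{-2})$. Its mean is
$$\frac1{n^rD^2}\sum_{v_1,\dots,v_d}\psi(v_1,\dots,v_r)\operatorname{Var}(A_{v_1\dots v_d})\,\phi(v_3,\dots,v_d,v_1).$$
Define the following sums over label words $\epsilon\in\{\pm1\}^d$ with $\epsilon_1=+1$:
$$N=\sum_\epsilon J(\epsilon)\psi(\epsilon_1,\dots,\epsilon_r)\phi(\epsilon_3,\dots,\epsilon_d,\epsilon_1),\qquad M=\sum_\epsilon J(\epsilon)\psi(\epsilon_1,\dots,\epsilon_r)\phi(\epsilon_2,\dots,\epsilon_d).$$
Since $\operatorname{Var}A_e=qJ(e)+O(q^2)$, the mean equals $2^{2-d}N/D+O(1/n)$. Also $t=\langle\psi,\bar T\phi\rangle=2^{2-d}M$. Thus
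$$t_n-t=\frac N{MD}+o_P(1/D)+O(1/n).\tag{10}$$

*Step 4: evaluating $N/M$.* The ratio does not depend on the scaling of $\psi$, so we undo the rescaling. The constant word contributes $\rho h_\pm(r)^2$ to both sums.

For any other word, let $i$ and $j$ be the lengths of its first and last runs. Let $j'$ be the length of the last run of $(\epsilon_1,\dots,\epsilon_d,\epsilon_1)$. The word contributes $h_\pm(i)h_\pm(j')$ to $N_\pm$. It contributes $h_+(i)h_+(j)$ to $M_+$ and $\epsilon_dh_ih_j$ to $M_-$.

For given $(i,j)$, the words are counted as follows:

- if $i+j=d$, there is one word, and it has $\epsilon_d=-1$;
- if $i+j=r$, there is one word, and it has $\epsilon_d=+1$;
- if $i+j<r$, there are $2^{r-i-j}$ words, half with each value of $\epsilon_d$.

For given $(i,j')$, the extended word has a middle part of length $d+1-i-j'\ge1$ that begins and ends with $-1$. This gives $2^{(r-i-j')_+}$ words whenever $i+j'\le d$.

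The two counts agree, so $N_+=M_+$. They also show that $N_-$ is the numerator in (1), and that
$$M_-=\rho h_r^2-\sum_{i+j=d}h_ih_j+\sum_{i+j=r}h_ih_j=\rho h_r^2-\sum_{i=1}^r\mu^{r-i}h_i .$$
Since $h_i\le h_r$, we get $0<Rh_r^2\le M_-<N_-$. Now (10) gives the stated expansion, with $\kappa>1/\mu-1/\lambda>0$. ∎

### 4.4 The Gaussian term

The norm bounds (6) are much larger than $\eta$, so a perturbation expansion of fixed order does not suffice to determine $\xi$. Instead we bound the variance of the entire nonlinear remainder. We use the Efron–Stein inequality [13, Theorem 3.1], which for Bernoulli variables reads
$$\operatorname{Var}F\le\sum_ep_e\,\mathbb E\big[\mathbf 1_{\{A_e=0\}}\,|F(A+e)-F(A)|^2\big].$$
Here $A+e$ is $A$ with the hyperedge $e$ added.

**Lemma 4.4.** *In the dense case, uniformly over deterministic $f,g$ with $|f|,|g|\le1$ and over $z$ on a fixed contour avoiding the spectrum of $\bar T$,*
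$$\operatorname{Var}\big(\mathbf 1_{\mathcal G}\langle g,\Gamma f\rangle-\langle g,\bar\Gamma\Delta\bar\Gamma f\rangle\big)=o(\eta^2).$$

*Proof.* Call the variable $F$. Its increments are $O(1)$. Moreover,
$$p_e\,\mathbb P(A_e=0,\ A+e\notin\mathcal G)=(1-p_e)\,\mathbb P(A_e=1,\ A\notin\mathcal G)\le n^{-3d}.$$
So configurations with $A$ or $A+e$ outside $\mathcal G$ contribute $O(n^{-2d})=o(\eta^2)$ in total.

Suppose that both lie in $\mathcal G$, so that neither is truncated. Adding $e$ adds to $T$ a matrix $U_e$ with at most $d!$ nonzero entries. These equal $1/D$ and join states contained in $e$. The new resolvent $\Gamma'$ satisfies
$$\Gamma'-\Gamma=\Gamma U_e\Gamma+\Gamma U_e\Gamma'U_e\Gamma .$$
Put $f_1=\Gamma f$, $g_1=\Gamma^*g$, $f_0=\bar\Gamma f$ and $g_0=\bar\Gamma^*g$. These functions do not depend on $e$. Let $|u|_e$ be the maximum of $|u|$ over states contained in $e$. Since $\|\Gamma'\|_2=O(1)$,
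$$|F(A+e)-F(A)|\le C\eta^2\big(|g_1-g_0|_e|f_1|_e+|g_0|_e|f_1-f_0|_e+D^{-1}|g_1|_e|f_1|_e\big).$$
Each state lies in $n$ multisets $e$, so $\sum_e|u|_e^4\le n^d\|u\|_4^4$. By Cauchy–Schwarz and the $L^4$ bounds in (6), the squares of the right-hand sides sum to $o(\eta^4n^d)$. Multiplying by $p$ gives $o(\eta^2)$. ∎

By (4), $(\lambda-\bar T)(\chi\phi_+)=2\chi$, so $S_+\chi=\chi\phi_+/2$. Define
$$\Lambda=\frac{\langle\psi_+,\Delta(\chi\phi_+)\rangle}{2\langle\psi_+,1\rangle},\qquad\sigma_n^2=\operatorname{Var}\Lambda,\qquad Z_n=\Lambda/\sigma_n .\tag{11}$$

**Lemma 4.5.** *We have $\sigma_n=\Theta(\eta)$ and $Z_n\Rightarrow N(0,1)$. In the dense case, $\xi=\Lambda+o_P(\eta)$. In the sparse case, $\xi$ and $\Lambda$ are both $o_P(\theta^{Bnq})$ for every fixed $B$.*

*Proof.* Write $\Lambda=\sum_ec_e(A_e-p_e)$, where $c_e=O(\eta^2)$ is a sum over the orderings of $e$. Suppose $e$ consists of $r$ distinct vertices of $V_0$ and one vertex of $V_1$. The orderings that put the latter vertex first cancel those that put it last. All other orderings contribute positively, and they exist because $d\ge3$.

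So $c_e=\Theta(\eta^2)$ for $\Theta(n^d)$ multisets, each with $\operatorname{Var}A_e\ge q(1-1/\rho)$. Hence $\sigma_n=\Theta(\eta)$. Since $\max_e|c_e|=o(\sigma_n)$, Lindeberg's theorem applies.

*Dense case.* A permutation of $V$ that exchanges the blocks preserves $\mathcal G$ and the law of $G$, and negates $\chi$. Thus $\mathbf 1_{\mathcal G}\langle1,P_+\chi\rangle$ has mean zero. Integrate the variable of Lemma 4.4, with $g=1$ and $f=\chi$, around $\lambda$. Minkowski's inequality preserves the variance bound. The residue of $\bar\Gamma\Delta\bar\Gamma$ is $\bar P_+\Delta S_++S_+\Delta\bar P_+$, and $\bar P_+\chi=0$. Therefore
$$\langle1,P_+\chi\rangle=\langle1,\bar P_+\Delta S_+\chi\rangle+o_P(\eta).$$
Dividing by $\langle1,P_+1\rangle=\langle1,\bar P_+1\rangle+o(1)$ proves the claim.

*Sparse case.* Let $m=\lceil D\log D\rceil$ and $Y=\langle1,\tilde T^m\chi\rangle$. By the same symmetry, $\mathbb EY=0$. The row and column sums of $\tilde T$ are always at most $L/D$, and changing one $A_e$ alters $\tilde T$ only within $O(1)$ rows and columns. By telescoping, it changes $Y$ by
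$$O\big(m(L/D)^mn^{-r}\big)=n^{-r+o(1)},$$
where we used $m\log D=o(\log n)$. Efron–Stein gives $\operatorname{Var}Y\le n^dp\cdot n^{-2r+o(1)}=n^{-r+o(1)}$.

By (7), $Y=\lambda_n^m\langle1,P_+\chi\rangle+O(\mu_n^m)$ on $\mathcal G$. Since $\lambda_n>1$, we get $\xi=O_P(n^{-1/2}+\theta^{m/2})$. Also $\Lambda=O_P(n^{-1/2})$. The claim follows because $\theta^{Bnq}=n^{-o(1)}$ and $m/(nq)\to\infty$. ∎

### 4.5 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* By Lemma 4.1, with probability $1-o(1)$ the truncation does not affect the walk over the stated range of $k$. Lemma 4.2 then gives
$$w_k=\tfrac2n\,\xi+(1+o_P(1))(\theta_n/\theta)^k\,\bar w_k .\tag{12}$$
Choose a constant $B'$ with $\theta^{(B'\log n)/2}\le n^{-d}$.

For $k\le\min(Bnq,B'\log n)$, Lemma 4.3 gives $(\theta_n/\theta)^k=(1+o_P(1))e^{\kappa k/D}$. If $nq\ge c\log n$, taking $B=B'/c$ covers all $k\le B'\log n$.

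For $k>B'\log n$, both $(\theta_n/\theta)^k\bar w_k$ and $e^{\kappa k/D}\bar w_k$ are $O(\theta^{k/2}/n)=o(\sigma_n/n)$. So one may replace the other in (12).

Finally, Lemma 4.5 replaces $\xi$ by $\sigma_nZ_n$. The error is absorbed by the second term of (2) in the dense case, and by the first term in the sparse case. ∎

*Proof of Corollary 3.5.* The two conditions imply $nq\to\infty$. Sufficiency then follows from (2), since $\bar w_k=\Theta(\theta^k/n)$.

Conversely, suppose that the maximum tends to $0$ in probability. If $nq$ were bounded along a subsequence, then $\deg s=0$, and hence $w_1=0$, would have probability bounded away from zero. So $nq\to\infty$.

Put $k=\min(K,\lfloor D\rfloor)$ and $b_n=2\sigma_n/(n\bar w_k)$. By (2),
$$b_n(Z_n+o_P(1))=1-e^{\kappa k/D}+o_P(1).$$
The right side is deterministic up to $o_P(1)$, while $Z_n$ has a nondegenerate limit. So $b_n\to0$. Since $\kappa>0$, this forces $k/D\to0$. Hence $k=K$ for large $n$, and both conditions follow. ∎

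## 5 Construction of GPR based on landing probabilities

Classification depends on the spread of the LPs around their centroids as well as on the centroid distance. We now determine this spread for long tensor walks.

**Theorem 5.1.** *Consider the tensor RWoH with $nq\ge c\log n$, and let $k_n\log(nq)/\log n\to\infty$.*

*(a) There are numbers $\tau_n=\Theta((n^{d-1}q)^{-1/2})$ such that, for any deterministic $v\in V_0$,*
$$n\big(x_v^{(k_n)}-a^{(k_n)}\big)/\tau_n\Rightarrow N(0,1).$$
*The same holds for $v\in V_1$ with $b^{(k_n)}$.*

*(b) With probability $1-o(1)$, simultaneously for all $k\ge k_n$,*
$$V_0=\{v:\ x_v^{(k)}>x_v^{(k+1)}\}.$$

By (a), the noise in a single LP exceeds the centroid distance once $n^{d-1}q\,\theta^{2k}\to0$. However, this noise is almost the same at consecutive steps. The GPR with weights $\gamma_k=1$ and $\gamma_{k+1}=-1$ cancels it, and these weights do not involve $p$ or $q$. For graphs, it was observed in [3] that late LPs remain informative after degree noise is removed.

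## Supplement

### A Clique-expansion RWoHs: proof of Theorem 3.3

We follow Section 4, with vertices as states and no truncation. Let $D'=(n/2)^r(p+(2^r-1)q)$ and $T=A^{(ce)}/D'$. Then
$$\bar Tf=\langle1,f\rangle1+\alpha\langle\chi,f\rangle\chi,\qquad\Delta=\sum_e(A_e-p_e)U_e,$$
where $U_e$ is symmetric, is supported on $e\times e$, and has entries $O(1/D')$.

The matrix Bernstein inequality [14] states that independent centered symmetric $n\times n$ matrices with $\|X_e\|\le b$ and $\|\sum\mathbb EX_e^2\|\le v$ satisfy
$$\mathbb P\big(\|\textstyle\sum X_e\|\ge t\big)\le2n\exp\big(-t^2/(2v+2bt/3)\big).$$
Here $b$ and $v$ are $O(1/D')$. Let $\mathcal G$ be the event that $\|\Delta\|_2\le C\sqrt{\log n/D'}$ and $\|T\|_\infty\le C$. For large $C$, this inequality and the Chernoff bound give $\mathbb P(\mathcal G^c)\le n^{-3d}$.

On $\mathcal G$, interpolation gives $\|\Delta\|_4=o(1)$. So (6) holds with $o(1)$ errors, and the proof of Lemma 4.2 applies with $\zeta_k=1$ and $\beta_k=\alpha^k$. It gives
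$$\tfrac n2w_k=\xi+(1+o_P(1))\alpha_n^k,$$
where $\alpha_n$ is the ratio of the two leading eigenvalues of $T$.

For $\phi=\psi\in\{1,\chi\}$, the second identity in (9) gives $\|\phi_n-\phi\|_2=O(\|\Delta\phi\|_2)$. The first then gives
$$t_n-t=\langle\phi,\Delta\phi\rangle+O(\|\Delta\phi\|_2^2)=O_P(\eta+1/D')=o_P(1/\log n).$$
Hence $\alpha_n^k=(1+o_P(1))\alpha^k$ for $k\le B'\log n$. For a large constant $B'$, both powers are $o(\eta)$ beyond this range.

The proof of Lemma 4.4 also applies, with $D'$ in place of $D$. Its counting inputs are $1/(nD')=\Theta(\eta^2)$ and $\sum_e|u|_e^4\le n^d\|u\|_4^4$, and both hold here. As in the dense case of Lemma 4.5,
$$\xi=\langle1,\Delta\chi\rangle/(1-\alpha)+o_P(\eta).$$
This linear form has coefficients $O(\eta^2)$. For $e$ with distinct vertices, the coefficient is $\Theta(\eta^2)\sum_{v\in e}\chi(v)$, which is nonzero when exactly one vertex lies in $V_1$. So the standard deviation $\sigma_n'$ of the form is $\Theta(\eta)$, and Lindeberg's theorem completes the proof. ∎

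### B Theorem 3.2(b): large $d$ regime

Multiplying $Q_\pm$ by $1-z$ gives
$$\frac1{Q_-}=\frac{1-z}{1-\rho z+Rz^d},\qquad\frac1{Q_+}=\frac{1-z}{(1-\rho z)(1-2z)-Rz^d}.$$
The terms $Rz^d$ do not affect coefficients of order below $d$. For $1\le k<d$, partial fractions therefore give $\beta_k=C_3\rho^k$ and $\zeta_k=C_12^k+C_2\rho^k$.

Fix $z_0$ with $\max(1/2,1/\rho)<z_0<1$, and let $d\to\infty$. Then $Rz^d$ and its derivative tend to zero uniformly on $|z|\le z_0$. By Rouché's theorem, the poles in this disc are simple, and they and their residues converge to those of the limiting fractions. The circle $|z|=z_0$ contributes $O(z_0^{-k})$ to the $k$th coefficient. So, uniformly over $k\ge d$,
$$\frac{\bar w_k}{\hat w_k}=(1+o(1))\Big(\frac\mu\rho\cdot\frac{\max(\rho,2)}\lambda\Big)^k .$$
The equations for the poles give
$$\frac\mu\rho=1-(R+o(1))\rho^{-d},\qquad\frac\lambda{\max(\rho,2)}=\begin{cases}1+\big(\frac{R\rho}{\rho-2}+o(1)\big)\rho^{-d},&\rho>2,\\[2pt] 1+O(2^{-d}),&\rho<2.\end{cases}$$
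Taking logarithms proves the claim. ∎

### C Proof of Theorem 5.1

We are in the dense case, so $\tilde T=T$ on $\mathcal G$. Put
$$u_v(\omega)=n\,\mathbf 1_{\{\omega\text{ ends in }v\}}-1-\chi(v)\chi(\omega),\qquad\delta_v^{(k)}=\frac{(T^ku_v)(s)}{(T^k1)(s)}=nx_v^{(k)}-1-\chi(v)\frac n2w_k .$$
Thus $\delta_v^{(k)}$ is $n$ times the deviation of $x_v^{(k)}$ from the centroid of its block. Each $u_v$ is orthogonal to all label functions, so $\bar T^ru_v=0$. The functions $u_v$ sum to zero over each block.

Let $\Pi$ and $\bar\Pi$ be the spectral projections of $T$ and $\bar T$ for a fixed contour that encloses all nonzero eigenvalues of $\bar T$ but not $0$.

*Step 1: linearization at one vertex.* Fix a label function $g$ and $P\in\{P_+,\Pi\}$. Integrating over the contour that defines $P$, put
$$\mathcal L(f)=\frac1{2\pi i}\oint\langle g,\bar\Gamma\Delta\bar\Gamma f\rangle\,dz,\qquad\mathcal F(f)=\mathbf 1_{\mathcal G}\langle g,Pf\rangle-\mathcal L(f).$$
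Vertices within a block are exchangeable and their $u_v$ sum to zero, so $\mathbb E\mathcal F(u_v)=0$.

For any signs $\varepsilon_v$ we have $|\sum_v\varepsilon_vu_v|\le3n$. Apply Lemma 4.4 to this sum and average over independent uniform signs. This gives $\sum_v\mathbb E|\mathcal F(u_v)|^2=o(n^2\eta^2)$. The same averaging applies to $\mathcal L$, which has variance $O(\eta^2)$ on bounded functions. By exchangeability,
$$\mathbb E|\mathcal F(u_v)|^2=o(n\eta^2),\qquad\mathbb E|\mathcal L(u_v)|^2=O(n\eta^2).\tag{13}$$

*Step 2: the Perron component.* Let $\xi_v=\langle1,P_+u_v\rangle/\langle1,P_+1\rangle$. By (13),
$$\xi_v=\Lambda_v+o_P(\sqrt n\,\eta),\qquad\Lambda_v=\frac{\langle\psi_+,\Delta S_+u_v\rangle}{\langle\psi_+,1\rangle}.$$
The function $S_+u_v=\sum_{j<r}\lambda^{-j-1}\bar T^ju_v$ lies between $-O(1)$ and $O(n)$. It is at least $n/\lambda-O(1)$ on states ending in $v$. So the coefficients of $\Lambda_v$ are $O(n\eta^2)$, and they are $\Theta(n\eta^2)$ for the $\Theta(n^r)$ multisets containing $v$.

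Together with (13), this gives $\tau_n^2:=\operatorname{Var}\Lambda_v=\Theta(n\eta^2)$. By symmetry, $\tau_n$ does not depend on $v$. Since $n\eta^2=o(\tau_n)$, Lindeberg's theorem gives $\xi_v/\tau_n\Rightarrow N(0,1)$.

*Step 3: the other components.* Since $P_+(u_v-\xi_v1)=0$,
$$T^k(u_v-\xi_v1)=T^k(I-\Pi)u_v+T^k(I-P_+)\Pi u_v-\xi_vT^k(I-P_+)1 .\tag{14}$$
We have $\bar T^r(I-\bar\Pi)=0$, so $\|T^r(I-\Pi)\|_2=O(D^{-2/5})$. For large $n$ and all $k\ge k_n$, this gives $\|T^k(I-\Pi)\|_2\le n^{-d}\nu^k$. Also $\|u_v\|_2\le\sqrt n$ and $\|f\|_\infty\le n^{r/2}\|f\|_2$. Hence the first term of (14) is at most $\eta\nu^k$ in absolute value at every state.

Let $g_1,\dots,g_{2^r}$ be the indicators of the label patterns. The projection $\bar\Pi$ vanishes on their orthogonal complement, because $\bar T^r$ does. The identity $\Pi=(I-\Pi+\bar\Pi)^{-1}\bar\Pi\,\Pi$ therefore gives
$$\Pi u_v=\sum_j\langle g_j,\Pi u_v\rangle f_j,\qquad f_j=2^r(I-\Pi+\bar\Pi)^{-1}\bar\Pi g_j .$$
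The $f_j$ do not depend on $v$, and $\|f_j\|_2=O(1)$. For $f=1$ and each $f=f_j$, (7) and (8) give
$$\sup_k\ \mu_n^{-k}\,\big|(T^k(I-P_+)f)(s)\big|=O_P(1).$$
Evaluate (14) at $s$ and divide by $(T^k1)(s)$, using Lemma 4.2. For all $v$ and all $k\ge k_n$, with one common $O_P(1)$ factor,
$$|\delta_v^{(k)}-\xi_v|\le O_P(1)\,\Xi_v\,\theta_n^k,\qquad\Xi_v=\eta+|\xi_v|+\sum_j|\langle g_j,\Pi u_v\rangle|.\tag{15}$$
By (13), $\mathbb E[\mathbf 1_{\mathcal G}\Xi_v^2]=O(n\eta^2)$.

*Step 4: conclusion.* Since $k_n\to\infty$, (15) gives $\delta_v^{(k_n)}=\xi_v+o_P(\tau_n)$. With Step 2, this proves (a).

Next, $\max_v\Xi_v^2\le\sum_v\Xi_v^2=O_P(1/(n^{d-2}q))=o_P(1)$. Subtracting consecutive steps in (12) and (15) cancels both $\xi$ and $\xi_v$. Hence, uniformly over $v$ and $k\ge k_n$,
$$n\big(x_v^{(k)}-x_v^{(k+1)}\big)=\big(\chi(v)\,c_0(1-\theta)+o_P(1)\big)\,\theta_n^k .$$
This proves (b). ∎

## References

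[1] I. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. *PNAS*, 2017.

[2] F. Chen, Y. Zhang and K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. arXiv:1910.12937.

[3] P. Li, E. Chien and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. *NeurIPS*, 2019.

[4] E. Chien, P. Li and O. Milenkovic. Landing probabilities of random walks for seed-set expansion in hypergraphs. arXiv:1910.09040; short version in *ITW*, 2021.

[5] L. Lu and X. Peng. Loose Laplacian spectra of random hypergraphs. arXiv:1109.3433.

[6] S. Pal and Y. Zhu. Community detection in the sparse hypergraph stochastic block model. arXiv:1904.05981.

[7] M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

[8] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Annals of Mathematics*, 1973.

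[9] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.

[10] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017; arXiv:1506.00669.

[11] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.

[12] P. Dionigi, D. Garlaschelli, R. S. Hazra, F. den Hollander and M. Mandjes. Central limit theorem for the principal eigenvalue and eigenvector of Chung–Lu random graphs. arXiv:2207.03531.

[13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
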